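# The Order Selected by Bernstein Polynomial Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein-Dirichlet prior describes a density on $[0,1]$ as a mixture of $k$ known beta densities. The order $k$ is random, and the weights come from a Dirichlet process with precision $M$. The posterior of the density is known to be consistent. We ask which order the posterior selects, and whether the influence of $M$ on this choice disappears in large samples.

When the true density is itself a Bernstein density, we find the marginal likelihood of each order up to a stochastically bounded factor. Whatever the tail of the prior on $k$, the posterior settles on an explicit finite set of orders, usually a single one. This limit can depend on $M$, and it need not be the true order.

With a uniform base measure, the order is recovered at every Bernstein density if and only if $M<36/7$. It is recovered for every base measure if and only if $M\le 1$. A gamma prior on $M$ always recovers it.

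For Hölder densities with a power law approximation error, we find the exact rate at which the posterior order grows. If the prior on $k$ is diffuse, this rate exceeds those of AIC and BIC by a power of the sample size. Together, the results cover every bounded beta density.

## 1 Introduction

The *Bernstein-Dirichlet prior* (Petrone, 1999*a,b*) builds a random density on the unit interval from a fixed array of beta densities. Write $\beta_{j,k}$ for the beta density with parameters $(j,k-j+1)$. The observations are modelled in three stages:

(a) the order $\tilde k$ is drawn from a probability function $p$ on $\{1,2,\ldots\}$;

(b) independently, $\tilde F$ is drawn from a Dirichlet process with precision $M>0$ and base distribution function $F_0$, and given $\tilde k=k$ the weights are $w_j=\tilde F(j/k)-\tilde F((j-1)/k)$;

(c) given $k$ and $w$, the observations are independent with the *Bernstein density*
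$$b(x;k,w)=\sum_{j=1}^k w_j\beta_{j,k}(x).$$

We always take $F_0$ continuous and strictly increasing on $[0,1]$, with $F_0(0)=0$. Given $k$, the weights are then Dirichlet with parameters $M\xi_{j,k}$, where $\xi_{j,k}=F_0(j/k)-F_0((j-1)/k)>0$.

Petrone and Wasserman (2002) proved that the posterior of the density is consistent. They had no theorem about the posterior of $\tilde k$, which is the smoothing parameter, and they pointed out that it might escape to infinity even when the truth is a Bernstein density. Their numerical study contains three observations on this posterior. For beta$(8,8)$ data they conjectured that it concentrates at the true order $15$. They found that small values of $M$ move it towards small orders. They also found that normalized AIC and BIC weights do not reproduce it.

One would expect the effect of $M$ to be temporary, since $M$ enters the posterior mean of the weights as a prior sample size. We show that it can be permanent, and we account for all three observations. Suppose that the data are i.i.d. with density $f_0$.

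(i) If $f_0$ is a Bernstein density, the posterior of $\tilde k$ concentrates on the minimizers of an explicit sequence $\lambda_k$. No truncation or tail condition on $p$ is needed. For beta$(8,8)$ data and uniform $F_0$, the conjecture above holds if and only if $M<240/17$. For $M=100$ the posterior converges to the point mass at $41$.

(ii) The true order is recovered at every Bernstein density if and only if $M<36/7$, when $F_0$ is uniform. It is recovered for every $F_0$ if and only if $M\le1$. It is always recovered if $M$ has a gamma prior.

(iii) Let $f_0$ be Hölder continuous, with Kullback-Leibler divergence of order $k^{-\alpha}$ from the $k$th model. If $p$ is diffuse, the posterior order is within constant factors of $\{n/(\log n)^{3/2}\}^{2/(2\alpha+1)}$. The AIC and BIC weights are located at the smaller orders $n^{1/(\alpha+1)}$ and $(n/\log n)^{1/(\alpha+1)}$.

Later work on Bernstein priors has concerned rates for the density (Ghosal, 2001; Walker, Lijoi and Prünster, 2007; Kruijer and van der Vaart, 2008). General theorems on the posterior of a model index are due to Chambaz and Rousseau (2008) and Ghosal, Lember and van der Vaart (2008). They assume that an oversized model puts less prior mass near $f_0$ than the right one. We compute these masses, and the comparison can go either way. Rousseau and Szabó (2017) locate hyperparameters through two-sided bounds on prior mass, and the proof of (iii) follows the same principle.

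It is known that Dirichlet parameters enter the asymptotics of overfitted mixtures (Watanabe, 2009; Rousseau and Mengersen, 2011; Drton and Plummer, 2017), and that the prior persists at a boundary (Bochkina and Green, 2014). In our problem the *smallest* true model may already have zero weights, some with infinite Fisher information. Battey, McCullagh and Xiang (2024) study maximum likelihood for one such weight. The inconsistency in (i) differs from that of the number of clusters in a Dirichlet process mixture (Miller and Harrison, 2014), because $k$ is a parameter of a correctly specified model and its true value has positive prior probability.

We use the following notation. $\mathcal B_k$ is the convex set of Bernstein densities of order $k$, and $\pi_k$ is the prior on it. Put
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad L_n(k)=\int R_n\,d\pi_k,\qquad\text{so that}\quad p(k\mid X^n)\propto p(k)L_n(k).\tag{1}$$
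The symbols $P$ and $E$ refer to sampling from $f_0$. We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $K(f,g)=\int f\log(f/g)$ and $\langle f,g\rangle=\int fg$. The positive constants $c,C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

Sections 2 and 3 prove (i), section 4 proves (ii), and section 5 proves (iii). Section 6 contains examples and section 7 some open points. Three auxiliary facts are proved in the Appendix.

## 2 The marginal likelihood of a fixed order

Multiplying $\beta_{j,k}$ by $(1-x)+x$ gives
$$\beta_{j,k}=\frac{k+1-j}{k+1}\,\beta_{j,k+1}+\frac{j}{k+1}\,\beta_{j+1,k+1}.\tag{2}$$
Hence $\mathcal B_k\subset\mathcal B_{k+1}$. Let $f_0$ be a Bernstein density. Its *true order* $k_0$ is the least $k$ with $f_0\in\mathcal B_k$. For each $k\ge k_0$ it has a unique vector of weights. Let $S_k$ be the set of indices of the positive weights, and let $s_k$ be its size. By (2), $S_{k+1}=S_k\cup(S_k+1)$, so $s_{k+1}\ge s_k+1$. The integers
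$$a=\min S_k,\qquad a'=k+1-\max S_k$$
do not depend on $k$, and $f_0(x)\asymp x^{a-1}(1-x)^{a'-1}$ on $(0,1)$.

Put $\gamma_{j,k}=0$ for $j\in S_k$, and
$$\gamma_{j,k}=\max\Big\{\frac12,\;1-\frac ja,\;1-\frac{k+1-j}{a'}\Big\}\qquad\text{for } j\notin S_k.\tag{3}$$
Call $j$ *critical* if $j=a/2$ or $k+1-j=a'/2$, and define
$$\lambda_k=\frac{s_k-1}2+M\sum_{j=1}^k\xi_{j,k}\gamma_{j,k},\qquad \mu_k=\frac M2\sum_{j\ \mathrm{critical}}\xi_{j,k}.\tag{4}$$

**Theorem 1** *Let $f_0$ be a Bernstein density and fix $k\ge k_0$. Then*
$$\log L_n(k)=-\lambda_k\log n-\mu_k\log\log n+O_P(1),$$
*and $\log L_n(k)/\log n\to-\lambda_k$ a.s.*

If all weights are positive, $\lambda_k$ is the BIC value $(k-1)/2$. In general, raising the order increases the first term of $\lambda_k$. But it also shrinks the cells that carry zero weights, and this can lower the second term by a larger amount.

Since the Fisher information may be infinite, we avoid expanding the likelihood and use two inequalities instead. The first is the square root argument of Walker (2004). Both are proved in the Appendix.

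**Theorem 2** *Let $\nu$ be a finite measure on densities and let $L_n=\int R_n\,d\nu$. Then $L_n^{1/2}$ is a supermartingale, and the following hold.*

*(a) Suppose that $\nu$ is carried by $\bigcup_iA_i$, and that every mixture of members of $A_i$ is at Hellinger distance at least $\delta_i\ge0$ from $f_0$. Then $E L_n^{1/2}\le\sum_i\nu(A_i)^{1/2}e^{-n\delta_i^2/2}$.*

*(b) If $d_H(f_0,f)\le\delta$ for all $f\in A$, then $P(\min_{m\le n}L_m<\nu(A)/2)\le2\delta\sqrt n$.*

Part (a) applies in particular to half-spaces. Indeed, they are closed under mixing, and $\|f-f_0\|_1\le2d_H(f_0,f)$ gives
$$\langle g,f-f_0\rangle\ge\epsilon\quad\Longrightarrow\quad d_H(f_0,f)\ge\epsilon/(2\|g\|_\infty).\tag{5}$$
Also, the maximal inequality for supermartingales started at $n=2^i$ and the Borel-Cantelli lemma show that
$$EL_n^{1/2}\le n^{-\lambda/2+o(1)}\quad\Longrightarrow\quad\limsup_n\frac{\log L_n}{\log n}\le-\lambda\quad\text{a.s.}\tag{6}$$

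**Proof of Theorem 1.** Constants may depend on $k$, which we drop from the subscripts. Let $w^0$ be the weights of $f_0$, and write $b_w=b(\cdot;k,w)$ and $t_j=|w_j-w^0_j|$. The proof has three steps.

(i) *Hellinger distance.* For $t\ge0$ let
$$\psi_j(t)=\int\frac{t^2\beta_j^2}{f_0+t\beta_j}.$$
Consider $0<t\le1$. If $a\le j\le k+1-a'$, then $\beta_j/f_0$ is bounded and $\psi_j(t)\asymp t^2$. If $j<a$, splitting the integral at $x_t=t^{1/(a-j)}$ gives
$$\psi_j(t)\asymp\int_0^1\frac{t^2x^{2j-2}\,dx}{x^{a-1}+tx^{j-1}}\asymp t\,x_t^j+t^2\int_{x_t}^1x^{2j-a-1}dx\asymp\begin{cases}t^2& j>a/2\\ t^2\log(e/t)& j=a/2\\ t^{a/(a-j)}& j<a/2.\end{cases}$$
The case $j>k+1-a'$ is symmetric. We claim that, uniformly on the simplex,
$$d_H^2(f_0,b_w)\asymp\max_j\psi_j(t_j).\tag{7}$$

Let $t=\max_jt_j$. The $\beta_j$ are bounded and linearly independent, so both sides of (7) are at least $ct^2$. Put $u=\sum_{j\notin S}w_j\beta_j$. Then $|b_w-(f_0+u)|\le Ctf_0$, whence $d_H(b_w,f_0+u)\le Ct$. Moreover
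$$d_H^2(f_0,f_0+u)\asymp\int\frac{u^2}{f_0+u}\asymp\sum_{j\notin S}\psi_j(t_j),$$
because $u^2/(f_0+u)$ increases with $u$ and grows by a factor of at most $k^2$ when $u$ is multiplied by $k$. Since $\psi_j(t_j)\le Ct^2$ for $j\in S$, the triangle inequality gives (7).

(ii) *Prior mass.* Define $\tau_j$ by $\psi_j(\tau_j)=1/n$. By step (i), $\tau_j\asymp n^{-1/2}$ for $j\in S$. For $j\notin S$ we have $\tau_j\asymp n^{-\gamma_j}$, with an extra factor $(\log n)^{-1/2}$ if $j$ is critical. Let
$$U(r)=\{w:t_j\le r\tau_j\text{ for all }j\}.$$

Fix $j_0\in S$ and use the other weights as coordinates. Let $0<r\le c\sqrt n$ with $c$ small. Then $U(r)$ lies in the box $\{w_j\ge0,\ t_j\le r\tau_j,\ j\ne j_0\}$. Since $\tau_j\le C\tau_{j_0}$ for all $j$, it contains the same box with $r$ reduced by a constant factor. On these boxes the Dirichlet density is of exact order $\prod_{j\notin S}w_j^{M\xi_j-1}$. Therefore
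$$\pi_k(U(r))\asymp r^D\rho_n,\qquad \rho_n=n^{-\lambda_k}(\log n)^{-\mu_k},\qquad D=s_k-1+M\sum_{j\notin S}\xi_j.\tag{8}$$

(iii) *Likelihood.* The function $\psi_j(t)/t$ is increasing. Hence $\psi_j(r\tau_j)\ge r/n$ for $r\ge1$, and $\psi_j(r\tau_j)\le r/n$ for $r\le1$. Cover the simplex by $U(1)$ and the convex sets
$$\{w\in U(r+1):\pm(w_j-w_j^0)\ge r\tau_j\},\qquad 1\le j\le k,\quad r=1,2,\ldots$$
On such a set $d_H^2(f_0,b_w)\ge cr/n$, by (7). Theorem 2(a) and (8) give
$$EL_n(k)^{1/2}\le C\rho_n^{1/2}\sum_{r\ge0}(r+1)^{D/2}e^{-cr}+Ce^{-c\sqrt n}\le C\rho_n^{1/2}.$$
This proves the upper bounds, by Markov's inequality and (6).

For $r\le1$ we have $d_H^2(f_0,b_w)\le Cr/n$ on $U(r)$, so Theorem 2(b) gives
$$P\Big(\min_{m\le n}L_m(k)<cr^D\rho_n\Big)\le C\sqrt r.$$
Taking $r$ small and fixed yields the lower bound in probability. Taking $n=2^i$ and $r=i^{-4}$ yields the almost sure lower bound. $\diamond$

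## 3 Limit of the posterior of the order

Suppose that $p(k)>0$ for some $k\ge k_0$. Let $\mathcal K$ be the set of minimizers of $\lambda_k$ over $\{k\ge k_0:p(k)>0\}$. It is finite and nonempty, since $\lambda_k\ge(k-k_0)/2$. Let $\mathcal K^*$ be the set of minimizers of $\mu_k$ over $\mathcal K$.

**Theorem 3** *Let $f_0$ be a Bernstein density. The posterior probability of $\{\tilde k\in\mathcal K\}$ tends to $1$ a.s., and that of $\{\tilde k\in\mathcal K^*\}$ tends to $1$ in probability. For each $k\in\mathcal K^*$, $1/p(k\mid X^n)=O_P(1)$.*

Theorem 1 compares only finitely many orders, and its constants are not uniform in $k$. The next result treats all large orders at once.

**Theorem 4** *Let $f_0$ be any density on $[0,1]$ and let $d\ge1$ be an integer. There exist $\bar k$ and $C$ such that, for every $p$ and every $n\ge2$,*
$$E\Big(\sum_{k>\bar k}p(k)L_n(k)\Big)^{1/2}\le C\Big(\frac{\log n}n\Big)^{d/4}.$$

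**Proof.** Choose disjoint closed intervals $I_0<\cdots<I_d$ in $(0,1)$, continuous functions $0\le g_l\le1_{I_l}$, and $c_0>0$ such that $\langle g_l,f_0\rangle\ge3c_0$ for all $l$. Let $A_\epsilon$ be the set of densities $f$ such that $|\langle g,f-f_0\rangle|\le\epsilon$ for each $g$ in the list $g_0,\ldots,g_d,x,\ldots,x^d$. We show that
$$\pi_k(A_\epsilon)\le C(1+M)^{d/2}\epsilon^d\qquad\text{for all }k>\bar k,\ \epsilon>0,\tag{9}$$
where $C$ and $\bar k$ do not depend on $M$. We may assume that $\epsilon\le c_0$.

Put $T_kg(y)=\langle g,\beta_{\lceil ky\rceil,k}\rangle$. The random density $b$ of order $k$ satisfies $\langle g,b\rangle=\int T_kg\,d\tilde F$. For continuous $g$, $T_kg\to g$ uniformly on $(0,1]$. So for large $k$, the event $b\in A_\epsilon$ forces $\tilde F(I_l)\ge c_0$ for all $l$.

Let $t=\sum_l\tilde F(I_l)$ and $W_l=\tilde F(I_l)/t$, and let $G_l$ be $\tilde F$ conditioned on $I_l$. Condition on $t$, on $G_0,\ldots,G_d$ and on the restriction of $\tilde F$ to the complement of the intervals. The vector $W$ is independent of these, and is Dirichlet with parameters $M\xi_l$, where $\xi_l=F_0(I_l)$. Put $\xi=\sum_l\xi_l$. On $\{\min_lW_l\ge c_0\}$ its density is at most
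$$c_0^{-d-1}\,\frac{\Gamma(M\xi)}{\prod_l\Gamma(M\xi_l)}\prod_l\Big(\frac{\xi_l}\xi\Big)^{M\xi_l}\le C(1+M)^{d/2},\tag{10}$$
by Stirling's formula.

The vector $(\langle x^i,b\rangle)_{i=0}^d$ equals $tHW$ plus a fixed vector, where $H_{il}=\int T_k(x^i)\,dG_l\in[0,1]$. If $\Delta$ is the smallest gap between the intervals, Vandermonde's formula gives
$$\det\Big(\int y^i\,dG_l\Big)_{i,l=0}^d=\int\prod_{l<m}(y_m-y_l)\prod_ldG_l(y_l)\ge\Delta^{d(d+1)/2}.$$
Hence $\|H^{-1}\|\le C$ for all large $k$, uniformly in the $G_l$. The event $b\in A_\epsilon$ requires $t\ge c_0$, and it then confines $W$ to a set of diameter $C\epsilon$ in a $d$-dimensional simplex. Together with (10), this proves (9).

The complement of $A_\epsilon$ is covered by $4d+2$ half-spaces of the form (5) with $\|g\|_\infty\le1$. By Theorem 2(a), the expectation in the statement is at most $C\epsilon^{d/2}+(4d+2)e^{-n\epsilon^2/8}$. Take $\epsilon^2=2d(\log n)/n$. $\diamond$

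**Proof of Theorem 3.** Let $\lambda^*$ be the value of $\lambda_k$ on $\mathcal K$. Apply Theorem 4 with $d>2\lambda^*$, enlarging $\bar k$ so that $\bar k\ge\max\mathcal K$. By (6), $\sum_{k>\bar k}p(k)L_n(k)\le n^{-d/2+o(1)}$ a.s. By Theorem 1 this is negligible compared with the terms in $\mathcal K$.

For $k<k_0$, the set $\mathcal B_k$ is compact and convex and does not contain $f_0$. By Theorem 2(a) and (6), $L_n(k)$ a.s. decreases faster than any power of $n$. Finitely many orders remain, and all the assertions follow from (1) and Theorem 1. $\diamond$

## 4 Consistency of the order

We say that the order is *consistent* at a Bernstein density $f_0$ if $p(k_0\mid X^n)\to1$ in probability. By Theorem 3, this happens exactly when $\mathcal K^*=\{k_0\}$.

If $p(k_0)>0$ and all the weights of order $k_0$ are positive, the order is consistent for every $M$ and $F_0$. The remaining densities form a null set for the prior, so arguments based on Doob's theorem (see Miller, 2023) do not reach them. But they include every Bernstein density that vanishes at an endpoint, and hence every nonuniform beta density with integer parameters.

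**Theorem 5** *Suppose that $p(k)>0$ for all $k$.*

*(a) The order is consistent at every Bernstein density, for every $F_0$, if and only if $M\le1$.*

*(b) If $F_0$ is uniform, the order is consistent at every Bernstein density if and only if $M<36/7$.*

*Under either condition the convergence is almost sure.*

**Proof.** (a) Put $h_k(y)=\gamma_{\lceil ky\rceil,k}\in[0,1)$, so that $\lambda_k=(s_k-1)/2+M\int h_k\,dF_0$. Let $M\le1$. For $k\ge k_0+2$ we have $\lambda_k-\lambda_{k_0}\ge1-M\int h_{k_0}dF_0>0$.

For $k=k_0+1$, we claim that $h_{k_0}-h_{k_0+1}\le1/2$. This is clear where $h_{k_0+1}>0$, since there $h_{k_0+1}\ge1/2$. Suppose that $h_{k_0+1}(y)=0$ and put $j=\lceil k_0y\rceil$. The index $\lceil(k_0+1)y\rceil$ equals $j$ or $j+1$, and it belongs to $S_{k_0}\cup(S_{k_0}+1)$. So $j$ is within distance one of $S_{k_0}$, and (3) gives $\gamma_{j,k_0}\le1/2$. This proves the claim.

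On the cells indexed by $S_{k_0}$, which have positive $F_0$ measure, we have $h_{k_0}-h_{k_0+1}\le0$. Therefore $\lambda_{k_0+1}-\lambda_{k_0}>(1-M)/2\ge0$, and $\mathcal K=\{k_0\}$.

Conversely, for $f_0(x)=2x$ we have $k_0=2$ and
$$2(\lambda_3-\lambda_2)=1-M\{F_0(1/2)-F_0(1/3)\}.$$
If $M>1$, this is negative for a suitable $F_0$.

(b) Now $\lambda_k=(s_k-1)/2+MV_k/k$, where $V_k=\sum_j\gamma_{j,k}$. Let $z_k$ be the number of zero weights between $\min S_k$ and $\max S_k$. Then $V_k=v(a)+v(a')+z_k/2$, with
$$v(a)=\sum_{j=1}^{a-1}\max\Big\{\frac12,1-\frac ja\Big\}=\frac{a-1}2+\frac{\lfloor(a-1)^2/4\rfloor}{2a}\le\frac58(a-1).$$
In particular $V_k\le5(k-1)/8$. If $S_k$ consists of $r$ runs of consecutive integers, then $s_{k+1}=s_k+r$ and $z_{k+1}=z_k-r+1$. It follows that $\lambda_{k+1}>\lambda_k$ if and only if
$$M<M_k:=\frac{r\,k(k+1)}{2V_k+(r-1)k},\tag{11}$$
where $M_k=\infty$ if the denominator vanishes, as it does for $k=1$. We check that $M_k\ge36/7$ in all other cases.

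- If $r=1$ and $k\ge4$, then $M_k\ge4k(k+1)/\{5(k-1)\}\ge16/3$.
- If $r=1$ and $k\in\{2,3\}$, then $V_2\le1/2$ and $V_3\le7/6$, so $M_2\ge6$ and $M_3\ge36/7$.
- If $r\ge2$ and $k\ge5$, the denominator in (11) is at most $(r+1/4)k\le9rk/8$, so $M_k\ge16/3$.
- If $r\ge2$ and $k\in\{3,4\}$, then $r=2$ and $a,a'\le2$. Hence $2V_k\le k-2$ and $M_k\ge k(k+1)/(k-1)\ge6$.

Thus $\lambda_k$ is strictly increasing when $M<36/7$, and $\mathcal K=\{k_0\}$.

Conversely, take $f_0(x)=3x^2$. Then $k_0=3$, no index is critical, $\lambda_3=7M/18$ and $\lambda_4=1/2+7M/24$. If $M\ge36/7$, then $\lambda_4\le\lambda_3$ and $\mathcal K^*\ne\{3\}$. $\diamond$

**Remark.** Let $F_0$ be uniform and $p$ positive, and suppose that $S_{k_0}$ has no gaps. Then $V_k=V=v(a)+v(a')$ for all $k$. Unless $2MV=k(k+1)$ for some $k\ge k_0$, (11) shows that the posterior converges a.s. to the point mass at
$$k^*=\min\{k\ge k_0:k(k+1)>2MV\}.\tag{12}$$
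If $V>0$, every order above $k_0$ is therefore the limit for some interval of values of $M$.

Ascolani, Lijoi, Rebaudo and Zanella (2023) showed that a prior on the precision can restore consistency of the number of clusters. The same device works for the order.

**Theorem 6** *Give $M$ a prior on $(0,\infty)$, independent of $\tilde k$, which has all moments finite and has $0$ in its support. If $f_0$ is a Bernstein density and $p(k_0)>0$, then $p(k_0\mid X^n)\to1$ a.s., for every $F_0$.*

**Proof.** Now $\pi_k$ is averaged over $M$. The bound (9) can be integrated, so Theorem 4 still holds. The orders below $k_0$ are treated as before.

Fix $k\ge k_0$ and use the notation of the proof of Theorem 1. Adding the weights outside $S_k$ to $w_{j_0}$ produces, given $M$, a Dirichlet vector with $s_k$ coordinates. These are bounded below on $U(r)$ when $r\le c\sqrt n$. So (10) gives $\pi_k(U(r))\le C(r/\sqrt n)^{s_k-1}$.

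For any $\epsilon>0$, the prior of $M$ charges some interval $[\epsilon',\epsilon]$ with $\epsilon'>0$, and (8) is uniform on this interval. Hence $\pi_k(U(r))\ge c\,r^{k+\epsilon}n^{-(s_k-1)/2-\epsilon}$ for $r\le1$.

With these two bounds, step (iii) of that proof gives $\log L_n(k)/\log n\to-(s_k-1)/2$ a.s. Since $s_k$ is strictly increasing, we conclude as in Theorem 3. $\diamond$

## 5 Asymptotic behavior when the true density is not a polynomial

We return to a fixed $M$. In this section constants do not depend on $k$ or $n$, and we assume that
$$\min_j\xi_{j,k}\ge ck^{-C}.\tag{13}$$
This holds for any beta distribution $F_0$. Let $\eta_k=\min_{b\in\mathcal B_k}K(f_0,b)$ be the divergence of the pseudo-true density of order $k$, and let $\hat L_n(k)=\max_{b\in\mathcal B_k}R_n(b)$. The hybrid estimator of Petrone and Wasserman (2002) replaces $p(k\mid X^n)$ by weights proportional to $\hat L_n(k)e^{-\ell(k-1)}$, with $\ell=1$ for AIC and $\ell=(\log n)/2$ for BIC.

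We say that a sequence of random distributions on the integers has *scale* $\kappa_n$ if, for some constant $C_1$, the mass of $[\kappa_n/C_1,C_1\kappa_n]$ tends to $1$ in probability.

**Theorem 7** *Suppose that $f_0$ is Hölder continuous on $[0,1]$, with any exponent, and that $\eta_k\asymp k^{-\alpha}$ for some $\alpha>0$.*

*(a) If $p(k)\ge e^{-C\sqrt k}$ for all $k$, the posterior of $\tilde k$ has scale $\{n/(\log n)^{3/2}\}^{2/(2\alpha+1)}$.*

*(b) The AIC weights, and the posterior under a geometric prior on $\tilde k$, have scale $n^{1/(\alpha+1)}$. The BIC weights, and the posterior under a Poisson prior on $\tilde k-1$, have scale $(n/\log n)^{1/(\alpha+1)}$.*

The reason for the difference is that integrating out the weights costs about $\sqrt k(\log n)^{3/2}$ in log likelihood, which is much less than the number of parameters. We need this from both sides.

**Theorem 8** *(a) For all $n\ge2$, all $k$ and every sample,*
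$$\hat L_n(k)\exp\{-C\sqrt k\,(\log nk)^{3/2}\}\le L_n(k)\le\hat L_n(k).$$

*(b) Let $f_0$ be Hölder continuous and let $0<\epsilon<1$. There exists $c>0$ such that, for all large $n$, all $\bar k\in[n^\epsilon,n^{2-\epsilon}]$ and every $p$,*
$$E\Big(\sum_{k\ge\bar k}p(k)L_n(k)\Big)^{1/2}\le\exp\{-c\,\bar k^{1/2}(\log n)^{3/2}\}.$$

The proof uses the Bernstein-Durrmeyer operator
$$D_kg=\frac1k\sum_{j=1}^k\langle g,\beta_{j,k}\rangle\beta_{j,k}.$$
It is positive, and it preserves constants because $\sum_j\beta_{j,k}=k$. Let $\phi_i$ be the orthonormal Legendre polynomials on $[0,1]$, for which $\|\phi_i\|_\infty=\sqrt{2i+1}$. We quote the following result of Derriennic (1981).

**Theorem 9** *For $0\le i<k$ we have $D_k\phi_i=e_{i,k}\phi_i$, where $e_{i,k}=\prod_{l=1}^i\frac{k-l}{k+l}$.*

In the Appendix we deduce that, for polynomials $g$ of degree less than $N\le k/2$,
$$\|g\|_\infty\le e^{4N^2/k}\|D_kg\|_\infty.\tag{14}$$
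We also show there that, given at most $m$ points of $[0,1]$, some polynomial $q$ of degree less than $N$ satisfies
$$0\le q\le1\text{ on }[0,1],\qquad q\ge2/5\text{ at the given points},\qquad\int_0^1q\le4m/N.\tag{15}$$

**Proof of Theorem 8.** (a) The upper bound is trivial. For the lower bound we use moment matching, as Ghosal and van der Vaart (2001) did for normal mixtures and Rousseau (2010) for beta mixtures. By Theorem 9,
$$\frac1k\sum_j\langle\beta_{j,k},\phi_i\rangle^2=e_{i,k}\le e^{-i^2/k}\qquad(i<k).$$
So every $b\in\mathcal B_k$ satisfies $|\langle b,\phi_i\rangle|\le\sqrt k\,e^{-i^2/(2k)}$, and these coefficients vanish for $i\ge k$.

Let $\hat b$ maximize the likelihood over $\mathcal B_k$. Put $b_1=(1-1/n)\hat b+1/n\in\mathcal B_k$ and $N=\lceil\sqrt{8k\log nk}\,\rceil$. By Carathéodory's theorem there is a weight vector $w'$, supported on a set $J$ of at most $N+1$ indices, such that $b_2=b(\cdot;k,w')$ and $b_1$ have the same Legendre coefficients up to degree $N$. Then
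$$\|b_1-b_2\|_\infty\le3k^2e^{-N^2/(2k)}\le1/(2n).$$
If $\|w-w'\|_1\le1/(2nk)$, it follows that $b(\cdot;k,w)\ge b_1-1/n=(1-1/n)\hat b$. Hence $R_n(b(\cdot;k,w))\ge\hat L_n(k)/4$.

Write $w_j=Y_j/\sum_iY_i$, where the $Y_j$ are independent gamma variables with shapes $M\xi_{j,k}$, and put $\delta=1/(4nk^2)$. The inequality $\|w-w'\|_1\le2k\delta=1/(2nk)$ holds as soon as
$$w_j'+\delta/2\le Y_j\le w_j'+\delta\quad(j\in J),\qquad\sum_{j\notin J}Y_j\le\delta.$$
These events are independent. Their probabilities are at least $c\,\xi_{j,k}\delta^{M+1}$ and $c\,\delta^M$ respectively. By (13) the product is at least $\exp(-CN\log nk)$, which proves (a).

(b) Let $\zeta\in(0,1]$ be the Hölder exponent and let $B=\max f_0$. The kernel of $D_k$ at $x$ has second moment about $x$ at most $C/k$, by the binomial and beta variance formulas. Hence $\|D_kf_0-f_0\|_\infty\le Ck^{-\zeta/2}$. Put
$$\theta=\epsilon\zeta/32,\qquad N=\lfloor(\theta\bar k\log n)^{1/2}\rfloor,\qquad m=\lfloor N/(100B)\rfloor.$$
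For large $n$ we have $N/\bar k\le1/(100B)$.

In the stick-breaking representation of $\tilde F$ (Sethuraman, 1994), minus the logarithm of the mass left after $m$ atoms is gamma with shape $m$ and rate $M$. So, outside an event of prior probability at most $M^m/m!$, the first $m$ atoms carry half of the mass. We show that the resulting densities can be distinguished from $f_0$, simultaneously for all $k\ge\bar k$.

Let $k\ge\bar k$, and let $b=b(\cdot;k,w)$ have weight at least $1/2$ on a set $J$ of at most $m$ indices. Take $q$ as in (15) for the points $j/k$, $j\in J$. Its total variation is at most $N$, so
$$\frac1k\sum_{j=1}^kq(j/k)\le\frac{4m}N+\frac Nk\le\frac1{20B}.$$
The $i$th moment of $\beta_{j,k}$ is a polynomial in $j$ of exact degree $i$. So there is a polynomial $g$ of degree less than $N$ with $\langle g,\beta_{j,k}\rangle=q(j/k)$ for all $j$. Then $0\le D_kg\le1$, and (14) gives $\|g\|_\infty\le n^{4\theta}$. For large $n$,
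$$\langle g,b\rangle\ge\frac15,\qquad\langle g,D_kf_0\rangle\le\frac Bk\sum_jq(j/k)\le\frac1{20},\qquad|\langle g,f_0-D_kf_0\rangle|\le Cn^{4\theta-\epsilon\zeta/2}\le\frac1{20}.$$
Thus $\langle g,b-f_0\rangle\ge1/10$.

The polynomials of degree less than $N$ with supremum norm at most $n^{4\theta}$ form a ball in a space of dimension $N$. This ball has a $1/40$-net with at most $(1+80n^{4\theta})^N\le n^N$ elements, and the net does not depend on $k$. Some element $g'$ of the net satisfies $\langle g',b-f_0\rangle\ge1/20$. By (5) and Theorem 2(a), the expectation in (b) is at most
$$n^N\exp(-n^{1-8\theta}/3200)+(M^m/m!)^{1/2}.$$
We have $N\log n\le n^{1-\epsilon/2}(\log n)^{3/2}=o(n^{1-8\theta})$ and $\log m\ge c\log n$. So the sum is at most $e^{-cN\log n}$ for large $n$. $\diamond$

**Proof of Theorem 7.** Let $b_k^*$ attain $\eta_k$. It exists because $K(f_0,b)$ is continuous in the weights, by dominated convergence and the bounds $k\min(x,1-x)^{k-1}\le b\le k$. Differentiating along the segment from $b_k^*$ to any $b\in\mathcal B_k$ gives $\int f_0b/b_k^*\le1$, the usual inequality for convex models (see Kleijn and van der Vaart, 2006). Hence
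$$E\{R_n(b)/R_n(b_k^*)\}\le1\qquad(b\in\mathcal B_k).\tag{16}$$

Put $Z=\log(f_0/b_k^*)(X_1)$ and $B=\max f_0$. Taking $b=1$ above gives $Ee^Z\le B$. Also $E(Z-1+e^{-Z})\le\eta_k$. For $T\ge2$ and real $z$, considering $z\le T$ and $z>T$ separately gives
$$z^2\le(2+T)(z-1+e^{-z})+T^2e^{z-T}.$$
With $T=\log n$ we obtain a variance bound of the type used by Wong and Shen (1995):
$$\operatorname{Var}\log R_n(b_k^*)\le(2+\log n)\,n\eta_k+B(\log n)^2.\tag{17}$$
So $\log R_n(b_k^*)=-n\eta_k(1+o_P(1))$ along any sequence of orders with $n\eta_k/\log n\to\infty$.

In each case of the theorem, let $\kappa$ be the claimed scale and put $u=n\kappa^{-\alpha}$. In (a), $u=\sqrt\kappa(\log n)^{3/2}$. In (b), $u$ equals $\kappa$ or $\kappa\log n$, and $\sqrt\kappa(\log n)^{3/2}=o(u)$. Let $y_k$ be the unnormalized mass, that is, $p(k)L_n(k)$ or $\hat L_n(k)e^{-\ell(k-1)}$. Put $k_-=\lfloor\kappa/C_1\rfloor$ and $k_+=\lceil C_1\kappa\rceil$. It suffices to show that, with probability tending to one,
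$$y_{\lceil\kappa\rceil}\ge e^{-Cu},\qquad\sum_{k\le k_-}y_k\le e^{-cC_1^\alpha u},\qquad\sum_{k\ge k_+}y_k\le e^{-c\sqrt{C_1}\,u},\tag{18}$$
where $c$ and $C$ do not depend on $C_1\ge1$. We can then take $C_1$ large.

The first bound follows from $\hat L_n(k)\ge R_n(b_k^*)$, (17), Theorem 8(a) and the size of $p(\lceil\kappa\rceil)$ or of the penalty.

For the second bound, nestedness and (16) give $\sum_{k\le k_-}p(k)L_n(k)=O_P(1)R_n(b_{k_-}^*)$. For AIC and BIC, Theorem 8(a) and (16) give
$$\sum_{k\le k_-}y_k\le2\hat L_n(k_-)\le e^{o(u)}L_n(k_-)=e^{o(u)}O_P(1)R_n(b_{k_-}^*).$$
In both cases we conclude from $n\eta_{k_-}\ge cC_1^\alpha u$.

In case (a), the third bound follows from Theorem 8(b) and Markov's inequality. In case (b) we use $EL_n(k)\le1$. The geometric and Poisson priors satisfy $\sum_{k\ge k_+}p(k)\le e^{-cC_1u}$. For AIC and BIC, Theorem 8(a) gives $Ey_k\le e^{-\ell k/2}$ for all $k\ge\kappa$ once $n$ is large. Markov's inequality completes the proof of (18). $\diamond$

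**Remark.** Petrone and Wasserman (2002) note that the penalty $\ell_k$ per parameter which would reproduce the posterior is unknown. Let $f_0$ be Hölder continuous, let $n^\epsilon\le k\le n^{2-\epsilon}$, and suppose that $n\eta_k=o(\sqrt k(\log n)^{3/2})$. Theorem 8 and (17) show that $\log\{\hat L_n(k)/L_n(k)\}\asymp\sqrt k(\log n)^{3/2}$ with probability tending to one. In this range the correct $\ell_k$ is of order $(\log n)^{3/2}/\sqrt k$, and tends to zero.

The assumptions of Theorem 7 hold for all the bounded beta densities not covered by Theorem 3.

**Theorem 10** *Let $f_0$ be the beta density with parameters $a,a'\ge1$, not both integers. Let $\alpha$ be the smallest non-integer among $a$ and $a'$. Then $\eta_k\asymp k^{-\alpha}$.*

**Proof.** Suppose that $a$ is not an integer, and put $\sigma=\lceil a\rceil-a\in(0,1)$. In the binomial series $x^{-\sigma}=\sum_ic_i(1-x)^i$ the coefficients are positive and decreasing. Hence
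$$(1-e^{-Nx})\,x^{a-1}\le x^{\lceil a\rceil-1}\sum_{i<N}c_i(1-x)^i\le x^{a-1}.$$
Replace the factor $x^{a-1}$ of $f_0$ by this polynomial. Treat $(1-x)^{a'-1}$ in the same way, leaving unchanged any factor with an integer exponent. We get a function $h\le f_0$ which is a positive combination of terms $x^i(1-x)^l$. Its normalization is at least $h$, and it belongs to $\mathcal B_k$ for $k>2N+a+a'$. So $\eta_k\le\int f_0\log(f_0/h)$. The factor with parameter $a$ contributes at most
$$C\int_0^\infty x^{a-1}|\log(1-e^{-Nx})|\,dx=C'N^{-a},$$
and similarly for $a'$. Thus $\eta_k\le Ck^{-\alpha}$.

For the lower bound we may assume that $\alpha=a$. Each $\eta_k$ is positive and $K\ge d_H^2$. So it is enough to exclude a subsequence of densities $b_k\in\mathcal B_k$ with $k^ad_H^2(f_0,b_k)\to0$. Given such a subsequence, put
$$Q_k(z)=k^{a-1}(1+z/k)^{k-1}\,b_k\Big(\frac z{k+z}\Big).$$
This is a polynomial in $z$ with nonnegative coefficients. Substituting $x=z/(k+z)$ in the Hellinger integral shows that $\sqrt{Q_k(z)}\to(c\,e^zz^{a-1})^{1/2}$ in $L^2[0,T]$ for every $T$, where $c$ is the normalizing constant of $f_0$. Along a further subsequence the convergence holds for almost every $z>0$.

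Since the coefficients are nonnegative, the $Q_k$ are then uniformly bounded on every disc of the complex plane. By Montel's theorem, $z^{a-1}$ agrees on $(0,\infty)$ with an entire function. This is impossible when $a$ is not an integer. $\diamond$

## 6 Examples

We take $F_0$ uniform. The first two densities are Examples 1 and 2 of Petrone and Wasserman (2002). For them, $p$ may be positive everywhere, or uniform on $\{1,\ldots,100\}$ as in that paper.

*Example 1.* Let $f_0$ be beta$(8,8)$. Then $k_0=15$, $v(8)=17/4$, and there are two critical indices. Therefore
$$\lambda_k=\frac{k-15}2+\frac{17M}{2k},\qquad\mu_k=\frac Mk.$$
The order is consistent if and only if $M<240/17\approx14.1$. At $M=240/17$ we have $\lambda_{15}=\lambda_{16}$, and the logarithmic term decides in favour of $16$. By (12), the limit is $18$ for $M=20$ and $41$ for $M=100$. The published simulations use $M=1$, so the conjecture made there is correct for that choice. The posterior odds of $16$ against $15$ are then of exact order $n^{-223/480}(\log n)^{1/240}$ in probability.

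*Example 2.* Let $f_0$ be the equal mixture of beta$(5,6)$ and beta$(40,10)$. Then $k_0=49$, $S_{49}=\{5,\ldots,44\}$ and $V=v(5)+v(6)=27/5$. The order is consistent for $M<6125/27\approx226.9$ and inconsistent for larger $M$. No posterior mass remains at $10$, the order of the first component.

*Example 3.* Let $f_0(x)=\frac32\{x^2+(1-x)^2\}$. Then $k_0=3$, $\lambda_3=1/2+M/6$, and $\lambda_k=(k-1)/2$ for $k\ge4$. If $p$ is positive and $M>6$, the limit is $4$. So inconsistency also occurs at densities bounded away from zero.

*Example 4.* Let $f_0$ be beta$(3/2,3/2)$, so that $\alpha=3/2$, and let $p(k)\propto k^{-2}$. For every $M$, the posterior of the order has scale $n^{1/2}(\log n)^{-3/4}$. The AIC weights have scale $n^{2/5}$, and the BIC weights have scale $(n/\log n)^{2/5}$.

## 7 Final remarks

At a Bernstein density, the posterior of the order never escapes to infinity, but its limit is decided jointly by $f_0$, $M$ and $F_0$. If the order is to be interpreted, one can take $M\le1$, or $M<36/7$ with a uniform base measure, or put a gamma prior on $M$. Neighbouring values of $\lambda_k$ can be very close, so the limit may be approached slowly.

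For the densities of section 5, a change in $M$ does not change the scale of the order, while a change in the tail of $p$ does. The AIC and BIC weights have the scales produced by geometric and Poisson priors. They are asymptotically disjoint from the posterior under a diffuse prior.

Two points remain open. Theorem 7 gives a scale but no limiting constant. It also does not cover non-polynomial densities for which $\eta_k$ decreases faster than any power, such as a truncated exponential density.

## APPENDIX

**Proof of Theorem 2.** Put $L_n(A)=\int_AR_n\,d\nu$. On $\{L_n(A)>0\}$ we have $L_{n+1}(A)=L_n(A)\bar f(X_{n+1})/f_0(X_{n+1})$, where $\bar f$ is a mixture of members of $A$ determined by $X^n$. Hence
$$E\{L_{n+1}(A)^{1/2}\mid X^n\}=L_n(A)^{1/2}\{1-d_H^2(f_0,\bar f)/2\}.$$
This gives the supermartingale property. Iterating it and using $L_n^{1/2}\le\sum_iL_n(A_i)^{1/2}$ gives (a).

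For (b), assume that $\nu(A)>0$. Let $Q$ be the law of $X^n$ when the sampling density is drawn from $\nu$ conditioned on $A$. The squared Hellinger distance is subadditive over products, so $P$ and $Q$ differ by at most $\delta\sqrt n$ on any event determined by $X^n$. Let $G_m$ be the event that $f_0(X_i)>0$ for $i\le m$ and that $m$ is the first time at which $L_m(A)<\nu(A)/2$. These events are disjoint, and $Q(G_m)\le P(G_m)/2$. Their union $G$ over $m\le n$ therefore satisfies $P(G)/2\le P(G)-Q(G)\le\delta\sqrt n$. Since $L_m\ge L_m(A)$, (b) follows. $\diamond$

**Proof of (14).** We use the connection between $D_k$ and the Legendre operator $\mathcal Lg=-\{x(1-x)g'\}'$ (see Berens and Xu, 1991). Recall that $\mathcal L\phi_i=i(i+1)\phi_i$. By Theorem 9,
$$\frac{e_{i,r}}{e_{i,r+1}}=1-\frac{i(i+1)}{r(r+1)}\quad(r>i),\qquad\lim_{r\to\infty}e_{i,r}=1.$$
So, on polynomials of degree less than $N$,
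$$D_k^{-1}=\prod_{r\ge k}\Big(I-\frac{\mathcal L}{r(r+1)}\Big)^{-1}.$$

Put $x=(1+\cos t)/2$ and $G(t)=g(x)$. Then $\mathcal Lg=-G''+\frac12g'(x)\cos t$. Bernstein's inequality gives $\|G''\|_\infty\le N^2\|g\|_\infty$, and Markov's inequality for polynomials gives $\|g'\|_\infty\le2N^2\|g\|_\infty$. Thus $\mathcal L$ has norm at most $2N^2$ on this space.

For $r\ge k\ge2N$ we have $2N^2/\{r(r+1)\}\le1/2$. So the $r$th factor has norm at most $\exp[4N^2/\{r(r+1)\}]$. The product of these bounds is $e^{4N^2/k}$. $\diamond$

**Proof of (15).** The Fejér kernel
$$\Phi(t)=\Big\{\frac{\sin(Nt/2)}{N\sin(t/2)}\Big\}^2$$
is a nonnegative even trigonometric polynomial of degree $N-1$ with mean $1/N$. Its translates by the $N$ grid points $2\pi l/N$ therefore sum to $1$. Also $\Phi(t)\ge4/\pi^2>2/5$ for $|t|\le\pi/N$.

Write the given points as $(1+\cos t_i)/2$. Select a grid point nearest to each $t_i$, together with its negative, and count each selected point once modulo $2\pi$. The sum of the corresponding translates of $\Phi$ is even, so it equals $q((1+\cos t)/2)$ for a polynomial $q$ of degree less than $N$. The first two properties in (15) follow. At most $2m$ translates are used, so
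$$\int_0^1q\le\frac14\int_{-\pi}^{\pi}q\Big(\frac{1+\cos t}2\Big)dt\le\frac{\pi m}N.\qquad\diamond$$
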